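# Black-Box Importance Sampling at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box importance sampling estimates an expectation under $p$ from $n$ draws of an unknown proposal. Liu and Lee proved that simplex weights minimizing a Stein discrepancy beat the Monte Carlo rate. We find the best rate possible under their assumptions. If the Stein kernel has eigenvalues $O(\ell^{-2s})$, we construct signed weights with mean square error $O((n\log n)^{-2s})$. Their bound is at best $n^{-2+1/(2s)}$, and arguments based on the worst-case error stop at $n^{-2s}$. We also prove that, in general, no estimator improves on our rate and no non-negative weights improve on $n^{-2s}$. The construction applies to every bounded Stein kernel and uses no geometry of the sample space.

## 1 Introduction

Short Markov chains and many other samplers produce points from a distribution $q$ whose density cannot be evaluated. Liu and Lee (2017) showed that such points can still be weighted to represent a target $p$. Their weights minimize a kernelized Stein discrepancy over the probability simplex. Their main theorem bounds the mean square error (MSE) for a fixed test function when $p/q$ and the eigenfunctions of the Stein kernel are bounded.

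That theorem leaves open how accurate black-box weights can be. We settle this for eigenvalues that decay like $\ell^{-2s}$, for every $s>1/2$.

| Method | MSE | Source |
|---|---|---|
| Simplex weights | upper bound, at best $n^{-2+1/(2s)}$ | Liu and Lee |
| Any non-negative weights | $\Omega(n^{-2s})$ | Theorem 3.4(b) |
| Signed weights from the Gram matrix | $O(n^{-2s}/\log n)$ | Theorem 3.2 |
| Signed weights | $O((n\log n)^{-2s})$ | **Theorem 3.3** |
| Any estimator | $\Omega((n\log n)^{-2s})$ | Theorem 3.4(a) |

The lower bounds hold for one explicit Stein kernel. The second row shows that the estimator has to change: no sharper analysis of simplex weights can reach the optimal rate.

Our weights reduce the bias in about $n\log n$ directions, more than there are sample points. This amplifies the sampling noise by a small power of $n$, which is harmless as long as the noise is spread over many directions. General eigenfunctions are not localized, so the weights can develop spikes that concentrate the noise. The main technical contribution is a nonlinear recursion that removes these spikes and still contracts the bias geometrically across scales.

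### Related Works

Li, Dwivedi and Mackey (2024) obtained MSE $o(1/n)$ for simplex weights without bounded eigenfunctions. Hayakawa (2026) obtained error close to $1/n$ under exponential spectral decay. Lam and Zhang (2021) combined black-box weights with the control functionals of Oates, Girolami and Chopin (2017). We follow them in fitting $h$ on half of the sample and weighting the residual on the other half.

The strongest spectral rates that we know of concern the worst-case error. For independent nodes from a known density adapted to the kernel, the squared error $(n/\log n)^{-2s}$ was proved by Bach (2017) with signed weights and by Neumayer, Schäfer and Ullrich (2026) with positive weights. The latter reach $n^{-2s}$ with selected nodes. Krieg and Sonnleitner (2024) reach it with uniform random nodes in isotropic Sobolev spaces. We get below $n^{-2s}$ by bounding the MSE for a fixed function, which is the quantity in Liu and Lee's theorem.

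An effective sample size of $n\log n$ is familiar from unseen-species problems (Orlitsky, Suresh and Wu, 2016; Wu and Yang, 2019). The closest such result is that of Ma, Zhu, Jiao and Wainwright (2021), who treat off-policy evaluation with finitely many actions and a lower bound on the unknown sampling probabilities. These methods apply a polynomial to the count of each symbol, and a general kernel offers no such counts. Our first lower bound adapts their moment-matching technique. Unbiased estimates of polynomials in an unknown covariance appear in Robins et al. (2008) and Kong and Valiant (2018). The linear part of our recursion is an Arrow–Hurwicz primal–dual iteration.

**Preliminary and Notation.** We identify densities with measures and write $\nu(f)=\int f\,d\nu$. The norms of $L^2(\mu)$ and $L^4(\mu)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu,4}$. We write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$. All reproducing kernel Hilbert spaces (RKHSs) are separable and consist of measurable functions.

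## 2 Background: Stein Kernels and Simplex Weights

For a smooth density $p$ and a base kernel $k$, the Stein kernel is
$$k_p(x,x')=\frac{\nabla_x\cdot\nabla_{x'}\{p(x)k(x,x')p(x')\}}{p(x)p(x')}.$$
Under the usual boundary conditions, all functions in its RKHS $\mathcal H_p$ have mean zero under $p$. Theorems 3.2 and 3.3 use no other feature of this formula. We scale $k_p$ so that $\mathbb E_pk_p(x,x)=1$.

Let $\mathcal H^+$ be the RKHS of $k^+=k_p+1$, with norm $\|\cdot\|_+$. For $h\in\mathcal H^+$ put $C_h=\|h-\mathbb E_ph\|_{\mathcal H_p}$, so that $\|h\|_+^2=(\mathbb E_ph)^2+C_h^2$.

With $\mathbf K_p=[k_p(x_i,x_j)]_{ij}$, Liu and Lee solve
$$\min\Big\{w^\top\mathbf K_pw:\ \sum_iw_i=1,\ w_i\ge0\Big\}\tag{1}$$
and apply the inequality
$$\Big|\sum_iw_ih(x_i)-\mathbb E_ph\Big|^2\le C_h^2\,w^\top\mathbf K_pw.\tag{2}$$
Their assumptions include boundedness of $p/q$ and the following condition.

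**Condition (E).** For all $x,x'$, $k_p(x,x')=\sum_{\ell\ge1}\lambda_\ell\phi_\ell(x)\phi_\ell(x')$, where the $\lambda_\ell$ are positive and non-increasing, the $\phi_\ell$ are orthonormal in $L^2(p)$, and $\phi_\ell^2\le B$.

Put $R(L)=\sum_{\ell>L}\lambda_\ell$. Their main theorem (Theorem B.5 in its full form) bounds the MSE by a multiple of
$$\min_{L\ge1}\Big\{\frac{R(L)}n+\frac L{n^2}+(n+2)e^{-n/(M_0L^2)}\Big\}\tag{3}$$
for a constant $M_0$.

## 3 Signed Stein Importance Weights

**Standing assumption.** The points $x_1,\dots,x_n$ are i.i.d. from an unknown $q$ with $w_*:=p/q\le M$, and $k_p(x,x)\le B$ for all $x$.

Necessarily $B,M\ge1$. Condition (E) implies the bound on $k_p$.

Fix an exponent $a\ge1$. For real $N\ge1$, let $\varepsilon(N)$ be the smallest $\varepsilon\ge N^{-a}$ such that, with $t(L)=\varepsilon\,(N/L)^a$,
$$f(x)^2\le3BL\big(\|f\|_p^2+t(L)\|f\|_+^2\big)\qquad\text{for all }f\in\mathcal H^+,\ x,\ L\in[1,N].\tag{4}$$
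This is a bound on the maximal degrees of freedom used by Bach (2017).

**Proposition 3.1.**

(a) Always, $\varepsilon(N)\le1/N$.

(b) Under (E), $\varepsilon(N)\le\max\{N^{-a},\ \sup_{1\le L\le N}(L/N)^aR(L)/L\}$.

(c) Let $p$ be smooth and positive on the $d$-torus, and let the RKHS of $k$ be the Sobolev space of order $r+1$, with $r>d/2$. For $a=2r/d$ and $B$ large enough, $\varepsilon(N)=N^{-2r/d}$.

We now describe the weights. Call the first $n_0=\lfloor n/2\rfloor$ points the *pilot*. Let $\mathcal H_0\subset\mathcal H^+$ consist of the functions that vanish on the pilot, and let $P$ be the orthogonal projection onto $\mathcal H_0$. Put $v_h=P(h-h(x_1))$. Then $h-v_h$ is an interpolant that depends linearly on the pilot values of $h$. Given a signed measure $\nu$ on the remaining points, define $\hat w$ by
$$\sum_i\hat w_ih(x_i)=\mathbb E_p[h-v_h]+\nu(v_h).\tag{5}$$
Constants have $v_h=0$, so $\sum_i\hat w_i=1$. The error of (5) is $\nu(v_h)-\mathbb E_pv_h$.

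We build $\nu$ from one or more runs of the following algorithm. The absolute constant $C_0$ and the inputs are specified in Appendix B.

**Algorithm 1 (one stage).** The inputs are an RKHS $(G,\|\cdot\|)$ with bounded kernel, a measure $\pi\in\{p,0\}$, a function $g\in L^4(p)$, and positive numbers $\tau,\kappa,\gamma,\rho$. The stage uses $T$ fresh batches of $m$ points, with empirical distributions $\hat q_0,\dots,\hat q_{T-1}$.

1. Let $K$ be the reproducing kernel of $G$ for the inner product $\langle f,v\rangle_K=\int fv\,d\pi+\tau\langle f,v\rangle$. Write $K\mu=\int K(\cdot,x)\,d\mu(x)$. Set
$$\Lambda=\frac{C_0\gamma\kappa}{Tm},\qquad\beta_j=T^{-12}\rho^{-4}e^{-2\Lambda j/T},\qquad\alpha=T^{-14}\beta_T.$$
2. Call $(\tilde g,\tilde f)\in L^4(\pi)\times G$ a *splitting* of $F\in G$ if $\langle F,v\rangle_K=\int\tilde gv\,d\pi+\tau\langle\tilde f,v\rangle$ for all $v\in G$. The *best* splitting minimizes $\|\tilde g\|_\pi^2+\tau\|\tilde f\|^2+\alpha\|\tilde g\|_{\pi,4}^4$.
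3. Let $\psi_j(b)$ be the minimizer of $(y-b)^2+\beta_jy^4$ over $|y|\le\beta_j^{-1/2}$.
4. Start from $F_0=0$ and $\omega_0=0$. With $(g_j,f_j)$ the best splitting of $F_j$, iterate
$$F_{j+1}=F_j+\tfrac1TK(gp-\omega_j\hat q_j),\qquad\omega_{j+1}(x)=\psi_{j+1}\big(\omega_j(x)+\tfrac\gamma Tf_j(x)\big).\tag{6}$$
5. Return the measure $\frac1T\sum_{j<T}\omega_j\hat q_j$ and the residual function $g_T$.

The pair $(F,F)$ is always a splitting, and the objective in step 2 is uniformly convex. So the best splitting exists, is unique, and depends continuously on $F$.

**Remark.** i) As motivation, ignore the noise and the quartic terms, and take $g=1$ and a kernel of perfect resolution. Then (6) discretizes $\dot F=1-\omega/w_*$, $\dot\omega=\gamma F$. The solution satisfies $|F|\le\sqrt{M/\gamma}$ whatever $w_*$ is.

ii) The maps $\psi_j$ keep spikes out of the weights. The splitting keeps them out of the residual, so that the residual can be the input of another stage.

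### 3.1 Practical Considerations

With $\pi=0$ we have $f_j=F_j$, and the weights can be computed from $\mathbf K_p$, as in (1). With $\pi=p$ the algorithm needs integrals against the known target $p$, which may be expensive. It needs no further draws and no further values of $h$.

Unlike (1), both versions are tuned using $a,B,M$ and $\varepsilon$. Any upper bound on $\varepsilon$ may replace it in both the algorithm and the theorems. Our constants are large, and we make no claim about performance at moderate $n$.

### 3.2 Convergence Rate

In the next two theorems $n\ge3$, the weights sum to one and depend on neither $q$ nor $h$, and $C$ depends only on $a,B,M$. A single stage with $\pi=0$ already gains a logarithm.

**Theorem 3.2.** There are weights, computed from $\mathbf K_p$ with $O(n^3)$ arithmetic operations and scalar root extractions, such that for all $h\in\mathcal H^+$,
$$\mathbb E\Big|\sum_i\hat w_ih(x_i)-\mathbb E_ph\Big|^2\le C\,C_h^2\,\frac{\varepsilon(n)}{\log n}.$$

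Our main result uses $O(\log\log n)$ stages with $\pi=p$.

**Theorem 3.3.** Let $N=n\log n$. There are weights such that for all $h\in\mathcal H^+$,
$$\mathbb E\Big|\sum_i\hat w_ih(x_i)-\mathbb E_ph\Big|^2\le C\,C_h^2\,\varepsilon(N).\tag{7}$$
In particular, under (E):

(a) with $a=2$, the MSE is at most $C\,C_h^2\min_{L\ge1}\{R(L)/N+L/N^2\}$;

(b) if $\lambda_\ell=O(\ell^{-2s})$ with $s>1/2$, then with $a=2s$ the MSE is $O\big(C_h^2(n\log n)^{-2s}\big)$.

Part (a) improves (3) for every spectrum: $n$ becomes $n\log n$ and the exponential term disappears. Part (b) also removes the saturation of (3) at $n^{-2}$. Since (7) does not require (E), Proposition 3.1(c) gives the explicit rate $(n\log n)^{-2r/d}$ for Sobolev base kernels. For exponentially decaying spectra, (7) gives any prescribed polynomial rate, and we do not claim optimality there.

### 3.3 Limits of Other Weights

Let $p$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $k(x,x')\propto\sum_{\ell\ge1}\ell^{-2s-2}\cos2\pi\ell(x-x')$. Then $k_p\propto\sum_{\ell\ge1}\ell^{-2s}\cos2\pi\ell(x-x')$, so (E) holds with $B=2$ and $\lambda_\ell\asymp\ell^{-2s}$.

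**Theorem 3.4.** Fix $s>1/2$ and $M>1$. Define the risk of an estimator as the supremum of its MSE over all $q\ge p/M$ and all $h$ with $C_h\le1$. There is $c>0$ such that, for all large $n$:

(a) every estimator based on $(x_i,h(x_i))_{i\le n}$ has risk at least $c(n\log n)^{-2s}$;

(b) every estimator $\sum_iw_i(x_1,\dots,x_n)h(x_i)$ with $w_i\ge0$ has risk at least $cn^{-2s}$.

In this example, all points and all normalized weights satisfy $w^\top\mathbf K_pw\ge cn^{-2s}$ (Appendix C). Hence neither of our upper bounds can be obtained through (2).

## 4 Conclusion

Under Liu and Lee's assumptions and eigenvalue decay $\ell^{-2s}$, the minimax MSE of black-box importance sampling has order $(n\log n)^{-2s}$. Attaining it requires negative weights. We leave open the best rate attainable from the Gram matrix alone.

# Appendix

## A Kernel Bounds and the Pilot Sample

*Proof of Proposition 3.1.* (a) We have $f(x)^2\le(1+B)\|f\|_+^2$, and $Lt(L)\ge1$ when $\varepsilon=1/N$.

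(b) Put $\phi_0=1$ and $\lambda_0=1$. For $f=\sum_{\ell\ge0}c_\ell\phi_\ell$, we have $\|f\|_p^2+t\|f\|_+^2=\sum_\ell c_\ell^2(1+t/\lambda_\ell)$. If $t\ge R(L)/L$, then
$$\sum_{\ell\ge0}\frac{\phi_\ell(x)^2}{1+t/\lambda_\ell}\le B\Big(L+1+\frac{R(L)}t\Big)\le3BL.$$
Cauchy–Schwarz gives (4).

(c) The space $\mathcal H_p$ is the image of the vector fields of Sobolev order $r+1$ under $v\mapsto p^{-1}\nabla\cdot(pv)$. So $\mathcal H^+$ embeds continuously in the Sobolev space of order $r$. Apply Cauchy–Schwarz to the Fourier series, using $\inf p>0$ and $\sum_{j\in\mathbb Z^d}(1+L^{-2r/d}|j|^{2r})^{-1}=O(L)$. ∎

For the upper bounds we may assume that $n$ exceeds a threshold depending on $a,B,M$. Below it, the estimate $h(x_1)$ suffices because $\varepsilon(N)\ge N^{-a}$. The next lemma is a standard argument, as in Bach (2017).

**Lemma A.1.** Let $N\ge n$, $1\le L_*\le n/\log^2n$ and $t_*=t(L_*)$. With probability at least $1-e^{-c\log^2n}$, where $c=c(B,M)>0$,
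$$\|v\|_q^2\le t_*\|v\|_+^2\quad\text{and}\quad\sup v^2\le nt_*\|v\|_+^2\qquad\text{for all }v\in\mathcal H_0.\tag{8}$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). If $X_i\preceq I$ are independent centered symmetric matrices and $\sum_i\mathbb EX_i^2\preceq V$, then for $y\ge\|V\|^{1/2}+1/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge y\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+y/3}\Big).$$

Give $\mathcal H^+$ the squared norm $\|f\|_q^2+t_*\|f\|_+^2$. By (4), the vector $\zeta_x$ representing evaluation at $x$ has squared norm at most $b=3BMn/\log^2n$. Also $S=\mathbb E_q\,\zeta_x\otimes\zeta_x\preceq I$.

Take $X_i=S-\zeta_{x_i}\otimes\zeta_{x_i}$, $y=n_0/2$ and $V=n_0b(S+\Pi)$, with $\Pi$ any rank-one projection. Apply the inequality on increasing finite-dimensional subspaces with dense union. This gives $\sum_{i\le n_0}X_i\preceq(n_0/2)I$ except with probability $4(b+1)e^{-n_0/(18b)}$.

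Testing on $v\in\mathcal H_0$ gives the first inequality in (8). Then (4) gives $v(x)^2\le3BL_*(M+1)t_*\|v\|_+^2$, which implies the second. ∎

For every pilot,
$$\|v_h\|_+^2\le\|h-h(x_1)\|_+^2\le(1+B)C_h^2.$$
Our measures $\nu$ will always have total variation at most $n$. The failure of (8) therefore adds at most $(n+1)^2(1+B)^2C_h^2e^{-c\log^2n}$ to the MSE, which is negligible in both theorems. It remains to bound $\nu(v)-\mathbb E_pv$ for a fixed $v\in\mathcal H_0$, conditionally on a pilot satisfying (8).

## B Convergence Rate

### B.1 Analysis of One Stage

In this subsection $C$ denotes absolute constants. The space $G$ is non-random and satisfies
$$\|v\|_q\le\|v\|,\qquad\sup|v|\le\sqrt n\,\|v\|\qquad(v\in G).\tag{9}$$

For a random element $z$ of $G$, define
$$[z]=\sup_{\mu,A}\big(\mathbb E\|Az\|_{\mu,4}^4\big)^{1/4}.$$
The supremum is over finite measures $\mu$ and non-random linear maps $A$ from $G$ to measurable functions such that $\|Av\|_\mu\le\|v\|$ and $\sup|Av|\le\sqrt n\|v\|$. This quantity obeys the triangle inequality. For a non-random operator $U$ and a non-random $v\in G$,
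$$[Uz]\le\|U\|[z],\qquad\mathbb E\|z\|_{q,4}^4\le[z]^4,\qquad\operatorname{rms}\langle z,v\rangle\le n^{-1/4}[z]\,\|v\|.\tag{10}$$
For the last bound, let $\mu$ be one atom of mass $1/n$ and take $Az=\sqrt n\langle z,v\rangle/\|v\|$.

Call a random function $g$ **$(\sigma,\rho)$-small** if $g=u+z$, where $z\in G$ and
$$\mathbb E\|u\|_p^2\le\sigma^2,\qquad\mathbb E\|u\|_{p,4}^4\le\rho^4,\qquad[z]\le\rho.$$
The decomposition may depend on $q$. The algorithm does not use it.

**Lemma B.1.** There are absolute constants $C_0,C_1,T_0\ge1$ with the following property. Assume (9), $K(x,x)\le\kappa$, $\sigma,\tau\in(0,1]$, $\gamma\ge C_1M$, and
$$T\ge\max\Big\{T_0,\ M+1,\ \frac\gamma\tau,\ \frac\kappa n,\ \frac n{Tm},\ \frac1\sigma\Big\}.\tag{11}$$
Let $g=u+z$ be $(\sigma,\rho)$-small, with $(u,z)$ independent of the batches, and with $z=0$ if $\pi=0$. Put
$$\sigma'=\sigma\sqrt{C_1M/\gamma},\qquad\rho'=T^7e^{\Lambda/2}\rho.$$
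Then the output $(\nu,g_T)$ of Algorithm 1 satisfies, for every fixed $v\in G$,
$$\operatorname{rms}\Big(\int gv\,dp-\nu(v)-\int g_Tv\,d\pi\Big)\le\sqrt\tau\,\big(\sigma'+\rho'n^{-1/4}\big)\|v\|.\tag{12}$$
If $\pi=p$, then $g_T$ is $(\sigma',\rho')$-small.

Whether or not these hypotheses hold, $\nu$ has total variation at most $\beta_T^{-1/2}\le\rho'^2$.

*Proof.* We subtract a linear noise process from (6), bound its fourth moments, and prove an energy inequality for what remains. Write
$$n'=Tm,\qquad\theta=\frac{\gamma\kappa}{n'},\qquad\Omega_j=\mathbb E\|\omega_j\|_{q,4}^4,\qquad D=\sum_{j=0}^T\beta_j\Omega_j.$$
Thus $\Lambda=C_0\theta$. The sum $D$ is finite because each $\omega_j$ is bounded.

By (9) and (11), $T^{-1}\|v\|^2\le\|v\|_K^2\le T\|v\|^2$. So an operator of norm $b$ for $\|\cdot\|_K$ has norm at most $Tb$ for $\|\cdot\|$.

#### Step 1: Separating the noise

Let $Sv=K(vq)$, so that $\langle Sf,v\rangle_K=\langle f,v\rangle_q$. For $\langle\cdot,\cdot\rangle_K$, this operator is self-adjoint and $0\preceq\gamma S\preceq(\gamma/\tau)I\preceq TI$.

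Put $\zeta=K(zp)$ and $\eta_j=K(\omega_j(\hat q_j-q))$. Define $W_0=Y_0=0$ and
$$W_{j+1}=W_j+\tfrac\gamma TY_j,\qquad Y_{j+1}=Y_j+\tfrac1T(\zeta-\eta_j-SW_j).$$

Consider the map $(W,Y)\mapsto(W+\frac\gamma TY,\ Y-\frac1TSW)$ and the quadratic form $\|W\|_q^2+\gamma\|Y\|_K^2$. The cross terms cancel, so the map increases the form by
$$\frac{\gamma^2}{T^2}\|Y\|_q^2+\frac\gamma{T^2}\|SW\|_K^2\le\frac1T\big(\gamma\|Y\|_K^2+\|W\|_q^2\big).$$
Let $(U_ry,V_ry)$ be the image of $(0,y)$ after $r\le T$ applications. The operators $U_r,V_r$ are non-random polynomials in $S$, and $U_r=\frac\gamma T\sum_{i<r}V_i$. Hence
$$\|V_ry\|_K^2\le e\|y\|_K^2,\qquad\|U_ry\|_q^2\le e\gamma\|y\|_K^2,\qquad\|U_ry\|_K\le\sqrt e\,\gamma\frac rT\|y\|_K.\tag{13}$$
Solving the recursion gives
$$W_j=\frac1T\sum_{i<j}U_{j-1-i}(\zeta-\eta_i),\qquad Y_j=\frac1T\sum_{i<j}V_{j-1-i}(\zeta-\eta_i).$$
Write $W_j=W_j^\zeta-W_j^\eta$ and $Y_j=Y_j^\zeta-Y_j^\eta$ accordingly.

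If $\pi=p$, the map $z\mapsto K(zp)$ is a contraction for $\|\cdot\|_K$. If $\pi=0$, then $\zeta=0$. In both cases (10), (13) and $\gamma\le T$ give
$$[W_j^\zeta]\le2T^2\rho,\qquad[Y_j^\zeta]\le2T\rho.\tag{14}$$

#### Step 2: Bounding fourth moments

Let $\mu$ be a finite measure. Let $\Gamma_i(x,y)$ be non-random kernels with $|\Gamma_i|\le b_i$, $\sup_x\int\Gamma_i^2\,dq(y)\le b$ and $\sup_y\int\Gamma_i^2\,d\mu(x)\le b$. Put
$$X(x)=\frac1T\sum_{i<j}\int\Gamma_i(x,y)\,\omega_i(y)\,d(\hat q_i-q)(y).$$
We claim that
$$\mathbb E\|X\|_{\mu,4}^4\le C\Big(\frac b{n'T}\sum_{i<j}\Omega_i^{1/2}\Big)^2+\frac{Cb}{n'^3T}\sum_{i<j}b_i^2\Omega_i.\tag{15}$$

The function $\omega_i$ is determined before batch $i$ is drawn. So $X(x)$ is a sum of martingale differences $\Delta$, one for each sample point. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that
$$\mathbb EX(x)^4\le C\,\mathbb EQ(x)^2+C\sum\mathbb E\Delta^4,$$
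where $Q(x)$ is the sum of the conditional variances. Here $Q(x)\le\frac1{n'T}\sum_i\int\Gamma_i^2\omega_i^2\,dq$. By Cauchy–Schwarz,
$$\int\Big(\int\Gamma_i^2\omega_i^2\,dq\Big)^2d\mu\le b\iint\Gamma_i^2\omega_i^4\,dq\,d\mu\le b^2\|\omega_i\|_{q,4}^4.$$
Minkowski's inequality now gives the first term of (15). For the second, integrate $\sum\mathbb E\Delta^4\le\frac{16}{n'^3T}\sum_ib_i^2\,\mathbb E\int\Gamma_i^2\omega_i^4\,dq$ against $\mu$.

*Application to $W_j^\eta$.* Write $K_y=K(\cdot,y)$, so that $\|K_y\|_K^2\le\kappa$. Take $\mu=q$ and the symmetric kernel $\Gamma_i(x,y)=\langle U_{j-1-i}K_y,K_x\rangle_K$. By (13) we may take $b=e\theta n'$ and $b_i=\sqrt e\,\theta n'(j-i)/T$.

Put $\delta=\Lambda/T$. Cauchy–Schwarz and the bounds $\sum_{r\ge1}e^{-\delta r}\le1/\delta$ and $x^2\le2e^x$ for $x\ge0$ give
$$\Big(\frac1T\sum_{i<j}\Omega_i^{1/2}\Big)^2\le\frac\delta{\Lambda^2}\sum_{i<j}e^{\delta(j-i)}\Omega_i,\qquad\frac1T\Big(\frac{j-i}T\Big)^2\le\frac{2\delta}{\Lambda^3}e^{\delta(j-i)}.$$
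So (15) yields $\mathbb E\|W_j^\eta\|_{q,4}^4\le CC_0^{-2}\delta\sum_{i<j}e^{\delta(j-i)}\Omega_i$. Multiply by $\beta_j=\beta_ie^{-2\delta(j-i)}$ and sum over $j$ to obtain
$$\sum_{j\le T}\beta_j\,\mathbb E\|W_j^\eta\|_{q,4}^4\le CC_0^{-2}D.\tag{16}$$

*Application to $Y_j^\eta$.* Take $(\mu,A)$ as in the definition of $[\cdot]$, and let $\Gamma_i(x,y)=(AV_rK_y)(x)$ with $r=j-1-i$. Since $\|V_rK_y\|^2\le eT\kappa\le eT^2n$, we have $\int\Gamma_i^2\,d\mu\le eT^2n$ and $\Gamma_i^2\le eT^2n^2$.

For fixed $x$, the function $\Gamma_i(x,\cdot)$ represents the functional $v\mapsto(AV_rv)(x)$ in $\langle\cdot,\cdot\rangle_K$. So $\|\Gamma_i(x,\cdot)\|_K^2\le eTn$, and therefore $\int\Gamma_i^2\,dq\le eT^2n$.

As $n\le Tn'$, (15) gives $[Y_j^\eta]^4\le CT^7\max_i\Omega_i\le CT^7D/\beta_T$. Together with (14) and $\rho^4\le T^{-12}/\beta_T$, this shows
$$[Y_j]^4\le C\beta_T^{-1}\big(T^{-8}+T^7D\big).\tag{17}$$

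#### Step 3: An energy inequality

Put
$$\bar F_j=F_j-Y_j,\qquad\bar g_j=g_j-Y_j,\qquad\bar f_j=f_j-Y_j,\qquad d_j=\omega_j-W_j-w_*u.$$
Subtracting the recursions for $F_j$ and $Y_j$ gives $\bar F_{j+1}=\bar F_j-\frac1TK(d_jq)$.

Subtracting $(Y_j,Y_j)$ maps the splittings of $F_j$ bijectively onto those of $\bar F_j$. It changes the quadratic part of the objective by $2\langle\bar F_j,Y_j\rangle_K+\|Y_j\|_K^2$, which is the same for every splitting. Therefore $(\bar g_j,\bar f_j)$ minimizes
$$\|\tilde g\|_\pi^2+\tau\|\tilde f\|^2+\alpha\|\tilde g+Y_j\|_{\pi,4}^4$$
over the splittings $(\tilde g,\tilde f)$ of $\bar F_j$. Call the minimum $\Phi_j$.

Define $y\in G$ by $\tau\langle y,v\rangle=\frac1T\langle d_j,v\rangle_q$ for all $v\in G$. By (9) and (11),
$$\tau\|y\|^2\le\frac{\|d_j\|_q^2}{\tau T^2}\le\frac{\|d_j\|_q^2}{\gamma T}.$$
The pair $(\bar g_j,\bar f_j-y)$ is a splitting of $\bar F_{j+1}$. By convexity,
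$$(b+c)^4\le(1+1/T)^3b^4+(1+T)^3c^4\le(1+7/T)b^4+8T^3c^4.$$
Using this pair as a competitor gives
$$\gamma\Phi_{j+1}\le\Big(1+\frac7T\Big)\gamma\Phi_j-\frac{2\gamma}T\langle d_j,\bar f_j\rangle_q+\frac{\|d_j\|_q^2}T+8\gamma\alpha T^3\|Y_{j+1}-Y_j\|_{\pi,4}^4.\tag{18}$$

Next, for all real $b,c$,
$$(\psi_j(b)-c)^2+\beta_j\psi_j(b)^4\le(b-c)^2+5\beta_jc^4.$$
If $|c|\le\beta_j^{-1/2}$, this follows from strong convexity of the objective defining $\psi_j$. Otherwise $|\psi_j(b)|\le|c|$, and the left side is at most $4c^2+\beta_jc^4\le5\beta_jc^4$.

Apply this inequality with index $j+1$, $b=\omega_j+\frac\gamma Tf_j$ and $c=W_{j+1}+w_*u$. Then $b-c=d_j+\frac\gamma T\bar f_j$. Integrate against $q$ and use $\|\bar f_j\|_q^2\le\Phi_j/\tau\le T\Phi_j/\gamma$:
$$\|d_{j+1}\|_q^2+\beta_{j+1}\|\omega_{j+1}\|_{q,4}^4\le\|d_j\|_q^2+\frac{2\gamma}T\langle d_j,\bar f_j\rangle_q+\frac{\gamma\Phi_j}T+5\beta_{j+1}\|W_{j+1}+w_*u\|_{q,4}^4.\tag{19}$$

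The inner products in (18) and (19) cancel. Let $\mathcal E_j=\mathbb E(\|d_j\|_q^2+\gamma\Phi_j)$, so that $\mathcal E_0=\mathbb E\|w_*u\|_q^2\le M\sigma^2$. Adding the two inequalities and iterating, with growth factor $1+8/T$, gives
$$\mathcal E_T+D\le e^8\Big(M\sigma^2+5\sum_{j=1}^T\beta_j\mathbb E\|W_j+w_*u\|_{q,4}^4+8\gamma\alpha T^3\sum_{j<T}\mathbb E\|Y_{j+1}-Y_j\|_{\pi,4}^4\Big).$$

By (14), (16) and $\mathbb E\|w_*u\|_{q,4}^4\le M^3\rho^4$, the middle term is at most $C(C_0^{-2}D+T^{-3})$. By (17), $\pi\le Mq$ and $\gamma,M\le T$, the last term is at most
$$C\alpha T^6\max_j[Y_j]^4\le C(T^{-16}+D/T).$$
Choose $C_0$ and $T_0$ so that the total coefficient of $D$ on the right is at most $1/2$. Since $T^{-3}\le\sigma^2$, we obtain an absolute constant $C_1$ with
$$\mathcal E_T+D\le C_1M\sigma^2.\tag{20}$$

#### Step 4: Bounding the output

By (20), $\mathbb E\Phi_T\le\sigma'^2\le1$ and $D\le\gamma\le T$. So (17) gives
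$$[Y_T]^4\le CT^{20}e^{2\Lambda}\rho^4\le\rho'^4$$
once $T_0$ is large enough. Summing (6) gives $F_T=K(gp-\nu)$. Hence
$$\int gv\,dp-\nu(v)-\int g_Tv\,d\pi=\tau\langle\bar f_T,v\rangle+\tau\langle Y_T,v\rangle.$$
Now (12) follows from $\tau\|\bar f_T\|^2\le\Phi_T$, (10) and $\tau\le1$.

If $\pi=p$, write $g_T=\bar g_T+Y_T$. Then $\mathbb E\|\bar g_T\|_p^2\le\sigma'^2$. Since $\alpha\|g_T\|_{p,4}^4\le\Phi_T$, we also have
$$\mathbb E\|\bar g_T\|_{p,4}^4\le8\big(\alpha^{-1}+M[Y_T]^4\big)\le CT^{26}e^{2\Lambda}\rho^4\le\rho'^4.$$
So $g_T$ is $(\sigma',\rho')$-small. ∎

In the rest of Appendix B, constants may depend on $a,B,M$, and we set
$$\gamma=4^{a+1}C_1M,\qquad c_0=\frac1{48C_0\gamma B},\qquad T=\lceil(\log n)^{4a}\rceil.$$

### B.2 Proof of Theorem 3.2

Use (4) with $N=n$ and $\varepsilon=\varepsilon(n)$. Let $k_0$ be the kernel of $\mathcal H_0$. The next proof is modeled on the expected-residual recursion of Chen et al. (2025).

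**Lemma B.2.** For every $x$, the expectation over the pilot satisfies $\mathbb Ek_0(x,x)\le Cn\varepsilon$.

*Proof.* Work in $\mathcal H^+$. Put $k_x=k^+(\cdot,x)$, $\Sigma=\mathbb E_p\,k_x\otimes k_x\preceq I$ and $X_t=t(\Sigma+t)^{-1}$. Inequality (4) says that $\langle k_x,X_{t(L)}k_x\rangle_+\le3BLt(L)$.

Let $P_j$ project onto the functions vanishing at $x_1,\dots,x_j$, and put $c=1/(6aBM)$. We show by induction that $\mathbb EP_j\preceq2X_{t(1+cj)}$ for $j\le n_0$. The case $j=0$ holds because $t(1)\ge1$.

Let $L=1+cj$, $t=t(L)$, $X=X_t$ and $b=1/(3BML)$. For any $f$ and any scalar $y$,
$$\|P_{j+1}f\|_+\le\|P_j(f-yk_{x_{j+1}})\|_+.$$
Choose $y=(Xf)(x_{j+1})/(3BLt)$. Average first over $x_1,\dots,x_j$ and then over $x_{j+1}$, using $q\ge p/M$. This gives
$$\tfrac12\mathbb EP_{j+1}\preceq X-\frac btX\Sigma X=X\big(I-b(I-X)\big)\preceq X\big(I+b(I-X)\big)^{-1}=X_{t/(1+b)}.$$
Since $(1+c/L)^a\le1+b$, we have $t/(1+b)\le t(L+c)$. As $X_t$ increases with $t$, the induction is complete.

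Finally, $k_0(x,x)=\langle k_x,P_{n_0}k_x\rangle_+$ and $1+cn_0\in[cn/2,n]$. ∎

Condition on a pilot satisfying (8) with $L_*=n/\log^2n$, so that $t_*=\varepsilon\log^{2a}n$. Put
$$\chi(x)^2=1+\frac{k_0(x,x)}{n\varepsilon}.$$
By (8), $1\le\chi^2\le T$. The space $G=\{f/\chi:f\in\mathcal H_0\}$, with $\|f/\chi\|^2=t_*\|f\|_+^2$, satisfies (9).

Run Algorithm 1 with
$$\pi=0,\quad g=\frac\chi{\sqrt T},\quad\rho=1,\quad\tau=\frac\varepsilon{c_0t_*\log n},\quad\kappa=c_0n\log n,\quad m=\Big\lfloor\frac n{2T}\Big\rfloor.$$
Then $K(x,y)=k_0(x,y)/(\tau t_*\chi(x)\chi(y))$, so $K(x,x)\le\kappa$. The input is $(\sigma,1)$-small with $z=0$ and $\sigma^2=\mathbb E_p\chi^2/T\in[1/T,1]$. Condition (11) holds for large $n$. Also $\Lambda\le\frac14\log n$, so $\rho'n^{-1/4}\le T^7n^{-1/8}\le\sigma$.

Let $\nu$ be the output measure multiplied by $\sqrt T/\chi$. Its total variation is at most $\sqrt T\rho'^2\le n$ for every pilot. Applying (12) to $v=f/\chi$ gives
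$$\operatorname{rms}\big(\nu(f)-\mathbb E_pf\big)^2\le4T\tau\sigma^2t_*\|f\|_+^2=\frac{4\varepsilon\,\mathbb E_p\chi^2}{c_0\log n}\|f\|_+^2.$$
Take $f=v_h$ and average over the pilot using Lemma B.2. This proves the error bound.

For the computation, recall that $\int k^+(\cdot,y)\,dp(y)=1$. So $\mathbb E_p[h-v_h]$ and $\int k_0(\cdot,y)\,dp(y)=P1$ are obtained by interpolation on the pilot. Recursion (6) is needed only at the sample points. After $O(n^3)$ operations to form $k_0$ there, each of the $T$ steps costs $O(n^2)$ operations and at most $n$ scalar cubic equations. ∎

### B.3 Proof of Theorem 3.3

Use (4) with $N=n\log n$ and $\varepsilon=\varepsilon(N)$. Put
$$L_r=c_04^{-r}N,\qquad t_r=t(L_r)=c_0^{-a}4^{ar}\varepsilon.$$
Let $J$ be the first $r\ge1$ with $L_r\le n/\log^2n$. For large $n$, we have $L_J\ge1$ and $4^J\le4\log^3n$. Condition on a pilot satisfying (8) with $L_*=L_J$. Then $G=\mathcal H_0$, with $\|v\|^2=t_J\|v\|_+^2$, satisfies (9).

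Start from $g^{(0)}=1$, which is $(\sigma_0,\rho_0)$-small with $\sigma_0=\rho_0=1$. For $r=1,\dots,J$, run Algorithm 1 on fresh points with
$$\pi=p,\quad g=g^{(r-1)},\quad\rho=\rho_{r-1},\quad\tau=\frac{t_r}{t_J},\quad\kappa=3BL_r,\quad m=m_r=\Big\lfloor\frac n{2^{r+1}T}\Big\rfloor.$$
Call the output $(\nu_r,g^{(r)})$, and let $\Lambda_r$ be the value of $\Lambda$. Put
$$\sigma_r=2^{-(a+1)r},\qquad\rho_r=T^7e^{\Lambda_r/2}\rho_{r-1},\qquad\nu=\sum_{r\le J}\nu_r.$$
The stages use at most $n/2$ points in total.

We check the hypotheses of Lemma B.1. In stage $r$ we have $\|v\|_K^2=\|v\|_p^2+t_r\|v\|_+^2$, so (4) gives $K(x,x)\le\kappa$. Also $Tm_r\ge2^{-r-2}n$. Every quantity on the right of (11) is $O(\log^{3a}n)$, so (11) holds for large $n$. By induction and the choice of $\gamma$, each $g^{(r)}$ is $(\sigma_r,\rho_r)$-small.

The choice of $c_0$ gives
$$\Lambda_r\le12C_0\gamma Bc_0\,2^{-r}\log n=2^{-r-2}\log n.$$
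Hence $\rho_r\le T^{7J}n^{1/8}=n^{1/8+o(1)}$. For large $n$ it follows that $\rho_rn^{-1/4}\le\sigma_r$ for all $r\le J$. The total variation of $\nu$ is at most $J\rho_J^2\le n$ for every pilot.

Write the last residual as $g^{(J)}=u+z$, and fix $v\in G$. We have $|\int uv\,dp|\le\sqrt M\|u\|_p\|v\|$. Also $\int zv\,dp=\langle z,v'\rangle$ for a fixed $v'$ with $\|v'\|\le M\|v\|$. By (10),
$$\operatorname{rms}\Big(\int g^{(J)}v\,dp\Big)\le2M\sigma_J\|v\|.$$
Summing (12) over the stages now gives
$$\operatorname{rms}\big(\mathbb E_pv-\nu(v)\big)\le\Big(2\sum_{r\le J}\sqrt{t_r}\,\sigma_r+2M\sqrt{t_J}\,\sigma_J\Big)\|v\|_+\le(2+M)\,c_0^{-a/2}\sqrt\varepsilon\,\|v\|_+,$$
because $\sqrt{t_r}\,\sigma_r=c_0^{-a/2}2^{-r}\sqrt\varepsilon$. Taking $v=v_h$ proves (7).

Both special cases follow from Proposition 3.1(b). For (a), fix $L'\ge1$. The quantity $LR(L)/N^2$ is at most $L'/N^2$ when $L\le L'$, and at most $R(L')/N$ when $L'<L\le N$. For (b), use $R(L)/L=O(L^{-2s})$. ∎

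## C Lower Bounds

We use the classical family of bump functions. Divide the circle into $m$ equal cells. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one. For $\xi\in[-1,1]^m$, put
$$h_\xi(x)=c_1m^{-s}\sum_{j=1}^m\xi_j\psi(mx-j+1).$$
For each integer $i\ge0$, the $i$th derivative has $L^2$ norm $O(c_1m^{i-s})$. Interpolating between $i=0$ and $i=\lceil s\rceil$ shows that $C_{h_\xi}\le1$ for a small $c_1=c_1(s)>0$. Moreover $\mathbb E_ph_\xi=c_1m^{-s}\bar\xi$, where a bar denotes the average over cells.

For the claim after Theorem 3.4, take $m=2n$, with $\xi_j=1$ on empty cells and $\xi_j=0$ elsewhere. Every weighted sum of $h_\xi$ is zero, while $\mathbb E_ph_\xi\ge c_1m^{-s}/2$. Now apply (2).

For positive numbers $Z_1,\dots,Z_m$, let $q_Z$ be the density equal to $Z_j/\bar Z$ on cell $j$.

### C.1 Proof of Theorem 3.4(a)

The argument follows the moment-matching method of Wu and Yang (2019). Put $r=\lceil2\log_2n\rceil$, $m=400nr$ and $I=[1,1+16r^2]$.

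#### Step 1: Constructing two priors

Suppose a polynomial $Q$ of degree less than $r$ satisfies $|Q(y)-1/y|\le\delta$ on $I$. Markov's inequality for polynomials gives
$$\sup_I|Q'|\le\frac{2r^2}{|I|}\sup_I|Q|\le\frac{1+\delta}8.$$
Since $Q(1)-Q(2)\ge\frac12-2\delta$, we get $\delta\ge3/17$. By Hahn–Banach, there is a signed measure $\mu=\mu^+-\mu^-$ on $I$, of total variation one, that annihilates these polynomials and has $\int y^{-1}d\mu\ge1/6$.

Let $\eta=\min\{1,M-1\}/2$. Under the first prior, the pairs $(Z_j,\xi_j)$ are i.i.d. Their law is $\eta y^{-1}\mu^\pm(dy)$ on $I\times\{\pm1\}$, with the remaining mass at $(1,0)$. The second prior reverses the sign of every $\xi_j$.

We have $1\le Z_j\le17r^2$ and $\mathbb EZ_j\le1+\eta<M$. By Chebyshev's inequality, with probability $1-o(1)$ we have $q_Z\ge p/M$ and $\pm\bar\xi\ge\eta/12$, where the sign is that of the prior.

#### Step 2: Comparing the observations

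Observe $h_\xi$ at the points of a Poisson process with intensity $2nZ_j$ on cell $j$. The count $N_j$ in that cell is Poisson with mean $bZ_j$, where $b=2n/m$. The data in the cell can be generated from $(N_j,\ \xi_j1\{N_j\ge1\})$.

The two laws of this pair are at total variation distance
$$\eta\sum_{i\ge1}\Big|\int y^{-1}e^{-by}\frac{(by)^i}{i!}\,d\mu(y)\Big|\le\sum_{l>r}\frac{(34br^2)^l}{l!}\le2^{-r}.$$
For the first inequality, expand $e^{-by}$ and note that the terms with $(by)^l$, $1\le l\le r$, integrate to zero. For the second, use $34br^2=0.17r$ and $l!\ge(l/e)^l$. The full experiments are therefore at distance at most $m2^{-r}=o(1)$.

#### Step 3: Reducing estimation to testing

With probability $1-o(1)$ the process has at least $n$ points. Given the parameters, $n$ of them chosen at random are i.i.d. from $q_Z$.

Put $\Delta=c_1m^{-s}\eta/12$. If an estimator had risk at most $\Delta^2/8$, its sign would identify the prior with error probability at most $1/8+o(1)$ under each prior. This contradicts Step 2. Since $m\asymp n\log n$, the result follows. ∎

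### C.2 Proof of Theorem 3.4(b)

Take $m=4n$, and choose $\delta\in(0,1/2]$ with $(1+\delta)/(1-\delta)\le M$. Let the $\xi_j$ be independent uniform signs, and put $Z_j=1+\delta\xi_j$. Then $q_Z\ge p/M$.

The likelihood of the points is $\bar Z^{-n}\prod_jZ_j^{N_j}$, where $N_j$ is the count in cell $j$. If $N_j\ge1$, changing $\xi_j$ from $-1$ to $+1$ multiplies it by at least
$$\frac{1+\delta}{1-\delta}\Big(1+\frac{4\delta}m\Big)^{-n}\ge e^\delta,$$
whatever the other signs are. So $\mathbb E[\xi_j\mid x_1,\dots,x_n]\ge\vartheta:=\tanh(\delta/2)$ for every occupied cell.

Let $h_{\mathbf 1}\ge0$ be the function with all signs positive. On cell $j$ we have $h_\xi=\xi_jh_{\mathbf 1}$. The weights are non-negative and depend only on the points, so
$$\mathbb E\sum_iw_ih_\xi(x_i)\ge\vartheta\,\mathbb E\sum_iw_ih_{\mathbf 1}(x_i).$$

Suppose the risk is $\Delta^2<\infty$. The left side is at most $\Delta$, because $\mathbb E_ph_\xi$ has prior mean zero. The right side is at least $\vartheta(c_1m^{-s}-\Delta)$. Hence $\Delta\ge\frac12\vartheta c_1(4n)^{-s}$. ∎
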